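\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb}
\newcommand{\sumi}{\sum_{i,\: i\rightarrow j}}
\newcommand{\sumj}{\sum_{j,\: i\rightarrow j}}
\newcommand{\cG}{\mathcal G}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[The exact threshold of iterative filtering]{The Exact Threshold and Worst-Case Local Rate\\ of Iterative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Iterative filtering computes reputations as weighted averages, the weight of a rater being a function $g$ of the rater's divergence from the current reputations. The paper treats every positive, nonincreasing $C^1$ function $g$ on $[0,1]$ and every sparsity pattern, with ratings scaled so that the divergences are at most one. A one-dimensional variational problem defines a number $\Lambda(g)$, which we prove to be the exact worst-case local rate of the method. All fixed points minimize the associated energy, for all rating matrices, if and only if $\Lambda(g)\le1$. Convergence to a unique vector is globally linear, with constants independent of the data and of its size, if and only if $\Lambda(g)<1$. If moreover $g$ is log-concave, every global rate above $\sqrt{\Lambda(g)}$ is valid. We compute $\Lambda$ for the affine, exponential and inverse rules. In particular, for $c>0$, the rules $e^{-cd}$ and $(c+d)^{-1}$ always have a unique solution exactly when $c\le2$ and $c\ge1/4$, respectively.
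\end{abstract}

\maketitle

\section{Introduction}

Online shops and review sites summarize many evaluations of an item by a single score. Some of these evaluations come from careless or dishonest users, and a plain average gives them full weight. Iterative filtering lowers the weight of the raters who are far from the current scores, recomputes the scores, and repeats. The designer chooses how fast the weight decreases. A severe rule reduces the influence of outliers, but it may make the outcome depend on the initialization. This leads to two questions:

\medskip
\noindent\textit{- Which rules give a unique reputation vector for all data?}\\
\textit{- How many iterations do they need in the worst case?}
\medskip

Laureti, Moret, Zhang and Yu \cite{LMZY} use an inverse power of the divergence $d_i$ of rater $i$. De Kerchove and Van Dooren \cite{KV07} propose the affine trust $T_{ij}=c_j-d_i$. Their main theorem asserts convergence to a unique vector when the trust stays nonnegative during the run, and they sketch a proof for equal $c_j$. Uniqueness needs a stronger hypothesis, see Section~\ref{sec_affine}. Their later paper \cite{KV10} is the closest earlier work. For the affine rule with a common parameter, it obtains uniqueness and convergence when the trust is positive on the whole box spanned by the ratings, with an asymptotically linear rate. We do not claim these conclusions as new. The rules $e^{-cd}$ and $(c+d)^{-1}$ are suggested at the end of \cite{KV07}, where their convergence is left for future work.

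Other authors obtain global linear rates for related schemes by a contraction argument, when the penalty is small enough \cite{LYHC,SRBC}. The affine iteration need not be a contraction in any norm. When every rater evaluates every item and the rule does not depend on the item, the method is the mean shift algorithm, whose asymptotic rates on a given data set are studied in \cite{CP,YT}. With a single item, uniqueness is a question about the unimodality of mixtures. Kemperman \cite{Kem} gives a general criterion for that question, and normal and Cauchy components are treated in \cite{Eis,Dos}. We will see that a rule can be safe for one item and fail for several.

We associate a number $\Lambda(g)$ with every positive, nonincreasing $C^1$ rule $g$ on $[0,1]$. For data scaled so that the divergences are at most one, Theorem~\ref{main} shows that $\Lambda(g)$ is the exact worst-case local rate. If $\Lambda(g)>1$, uniqueness fails for some sparse matrix. If $\Lambda(g)<1$, the solution is unique and the error decays geometrically from every starting point, with constants that depend on $g$ only. For the algorithm of \cite{KV07}, with item-dependent parameters $c_j\ge c>1$, we find
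\begin{equation}\label{affine}
\Lambda_c=\begin{cases}2c-1-\sqrt{(c-1)(4c-1)},&1<c\le5/4,\\[1mm]
2/(4c-1),&c\ge5/4.\end{cases}
\end{equation}
In that case $k$ iterations multiply the error, in a trust-weighted Euclidean norm, by at most $\frac c{c-1}\Lambda_c^{k/2}$. To our knowledge the criterion, the exact worst-case rate and these global bounds are new.

Section~\ref{sec_method} describes the method, then states and proves the theorem. Section~\ref{sec_ex} applies it to particular rules, and Section~\ref{sec_conc} lists what remains open.

\section{The iterative method}\label{sec_method}

The following table collects the notation.

\medskip
\begin{center}
\begin{tabular}{|r||l|}
\hline
Notations & Definitions\\
\hline
$n$, $m$ & numbers of raters and of items\\
$i\to j$, $E_{ij}$ & rater $i$ evaluates item $j$, with rating $E_{ij}$\\
$m_i$ & number of ratings given by $i$\\
$r$, $B$ & reputation vector, and a box that contains it\\
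$d_i$, $T_{ij}$ & divergence of a rater, trust in a rating\\
$g$, $\kappa$ & discriminant function, and $\kappa=-g'/g$\\
$x_+$ & $\max(x,0)$\\
\hline
\end{tabular}
\end{center}

\subsection{The model}

Each rater gives at least one rating and each item receives at least one. Let $I_j$ be a compact interval that contains the ratings of item $j$, and let $B=\prod_jI_j$. The \emph{belief divergence} of rater $i$ is
\[
d_i(r)=\frac1{m_i}\sumj(E_{ij}-r_j)^2 .
\]
We fix the scale by assuming throughout that
\begin{equation}\label{scale}
\Delta:=\max_i\max_{r\in B}d_i(r)\le1 .
\end{equation}
This always holds for ratings in $[0,1]$ and $B=[0,1]^m$. If $I_j$ is a point, then $r_j$ is constant and contributes nothing to the divergences. We omit such coordinates and keep the numbers $m_i$ unchanged.

\subsection{The trust matrix}

A \emph{discriminant} is a positive, nonincreasing function $g\in C^1[0,1]$. We put $\kappa=-g'/g\ge0$ and
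\[
T_{ij}(r)=g(d_i(r))+b_j\qquad(i\to j),
\]
where the offsets $b_j\ge0$ are arbitrary. A \emph{system} consists of ratings, a box satisfying \eqref{scale}, and offsets.

The rule of \cite{KV07} corresponds to $g(d)=c-d$ and $b_j=c_j-c$. For that rule, dividing the ratings by $\sqrt\Delta$ and the $c_j$ by $\Delta$ only rescales the iterates. Hence the condition $c>1$ covers every case in which the affine trust is positive on $B$, in the sense that $\min_jc_j>\Delta$.

We measure the severity of $g$ as follows. A \emph{gauge} is a continuous concave function $H:[0,1]\to(0,\infty)$ such that
\begin{equation}\label{gauge}
2t(1-t)\left(\frac t{H(t^2)}+\frac{1-t}{H((1-t)^2)}\right)\le1\qquad(0\le t\le1).
\end{equation}
For example, the constant $1/2$ is a gauge. We define
\[
\Lambda(g)=\inf_{H\text{ gauge}}\ \max_{0\le d\le1}\kappa(d)H(d).
\]

\subsection{The algorithm}

Given $r[0]\in B$, the algorithm computes $r[k+1]=\Phi(r[k])$, where
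\[
D_j(r)=\sumi T_{ij}(r),\qquad \Phi_j(r)=\frac1{D_j(r)}\sumi T_{ij}(r)E_{ij}.
\]
The map $\Phi$ sends $B$ into itself. In \cite{KV07}, $r[0]$ is the vector of plain averages. The \emph{local rate} $\varrho$ at a fixed point is the spectral radius of the Jacobian $\Phi'$ there. Errors are measured in the norms
\[
\|h\|_r^2=\sum_jD_j(r)h_j^2 .
\]

\subsection{Interpretation of the solution}

We first absorb the offsets. For each rating $E_{ij}$ with $b_j>0$, add an auxiliary rater who gives only this rating, has constant weight $b_j$, and has the same normalizing number $m_i$ as rater $i$. The divergence of this rater is $(E_{ij}-r_j)^2/m_i$, so \eqref{scale} is preserved. From now on each rater has a weight $g_i(d_i)$, where $g_i$ is either $g$ or a positive constant. Thus $\kappa_i=-g_i'/g_i$ satisfies $0\le\kappa_i\le\kappa$. The upper bounds below do not require $m_i$ to count the ratings of $i$.

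The \emph{energy} is
\[
F(r)=\sum_im_iG_i(d_i(r)),\qquad G_i(x)=\int_0^xg_i .
\]
For the affine rule without offsets, $F$ is a constant minus $\psi/2$, where $\psi=\sum T_{ij}^2$ is the function maximized in \cite{KV07}.

Call $r$ the \emph{mean for the weights} $w_i>0$ if $\sumi w_i(E_{ij}-r_j)=0$ for all $j$. Equivalently,
\begin{equation}\label{mean}
\sum_im_iw_i\nabla d_i(r)=0 .
\end{equation}
The vector $\Phi(r)$ is the mean for the weights $g_i(d_i(r))$. Since $G_i$ is concave, we have the usual majorization of reweighted least squares: for $r,s\in B$,
\begin{equation}\label{major}
\begin{split}
F(s)-F(r)&\le\sum_im_ig_i(d_i(r))\bigl(d_i(s)-d_i(r)\bigr)\\
&=\|s-\Phi(r)\|_r^2-\|r-\Phi(r)\|_r^2 .
\end{split}
\end{equation}
In particular,
\begin{equation}\label{descent}
F(\Phi(r))\le F(r)-\|\Phi(r)-r\|_r^2 .
\end{equation}
Hence every minimizer of $F$ on $B$ is a fixed point. The steps of the iteration tend to zero, so every limit point of the iteration is a fixed point too. By compactness, a unique fixed point attracts all of $B$.

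Write $x_{ij}=E_{ij}-r_j$ and $D=\operatorname{diag}(D_j(r))$, and define the symmetric matrix $S$ by
\[
h^TSh=\sum_i\frac{2|g_i'(d_i(r))|}{m_i}\Bigl(\sumj x_{ij}h_j\Bigr)^2 .
\]
Differentiation gives $\nabla F=2D(r-\Phi(r))$ and $\nabla^2F=2(D-S)$. At a fixed point we therefore have $\Phi'=D^{-1}S$ and
\begin{equation}\label{rayleigh}
\varrho=\max_{h\ne0}\frac{h^TSh}{h^TDh}.
\end{equation}

\subsection{Properties of convergence}

\begin{thm}\label{main}
Let $g$ be a discriminant and let $\Lambda=\Lambda(g)$.
\begin{itemize}
\item[(a)] The supremum of the local rate, over all fixed points of all systems, is $\Lambda$.

\item[(b)] If $\Lambda\le1$, every fixed point of every system minimizes $F$ on $B$. If $\Lambda<1$, or if $\Lambda=1$ and $g$ is analytic on a neighborhood of $[0,1]$, the fixed point is unique and the iteration converges to it from every $r[0]\in B$. If $\Lambda>1$, some system has a fixed point that does not minimize $F$, and so has at least two fixed points.

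\item[(c)] We have $\Lambda<1$ if and only if there are constants $C$ and $0\le\theta<1$, depending only on $g$, such that
\begin{equation}\label{linear}
\|r[k]-r^*\|_{r^*}\le C\theta^k\|r[0]-r^*\|_{r^*}
\end{equation}
for all systems, all fixed points $r^*$, all $r[0]\in B$ and all $k\ge0$. Every such $\theta$ is at least $\Lambda$.

\item[(d)] If $H$ is a nonincreasing gauge and $\kappa H\le\lambda<1$, then \eqref{linear} holds with
\[
C=H(0)/H(1),\qquad\theta=\sqrt\lambda .
\]
If $g$ is log-concave, such a gauge exists for every $\lambda\in(\Lambda,1)$.
\end{itemize}
The lower bounds and counterexamples need only ratings in $[0,1]$ and zero offsets.
\end{thm}

The proof has six steps. The first shows that a gauge yields a change of the rating scale along which all divergences are convex, with a quantitative margin. Convexity after a change of variables is a classical device \cite{Rap}. The concavity of $H$ plays a role similar to that of the criterion for convexity of quasi-arithmetic means in \cite[\S3.16]{HLP}. For one item and $H=1/2$, part (iii) of the next lemma is a form of Hoeffding's lemma \cite{Hoe}.

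\subsubsection*{Step 1: a change of scale}

\begin{lem}\label{lem}
Let $H$ be a gauge. There is $K\ge1$, depending only on $H$, such that the following holds in every system.
\begin{itemize}
\item[(i)] There are continuous functions $\mu_j$ on $I_j$ such that, for all $i$, all $r\in B$ and all $h$,
\[
\frac2{m_i}\Bigl(\sumj x_{ij}h_j\Bigr)^2\le H(d_i(r))\sumj\bigl(1+\mu_j(r_j)x_{ij}\bigr)h_j^2 .
\]

\item[(ii)] Any $r,s\in B$ are joined by a $C^2$ path $u:[0,1]\to B$, with $u(0)=r$ and $u(1)=s$, such that $|u_j'(0)|\le K|s_j-r_j|$ and all the functions $\delta_i(t)=d_i(u(t))$ satisfy
\begin{equation}\label{curv}
(\delta_i')^2\le H(\delta_i)\,\delta_i''.
\end{equation}

\item[(iii)] Let $L(x,y)=\int_x^y\exp\bigl(-\int_x^t1/H\bigr)\,dt$. If $r$ is the mean for positive weights $w_i$, then for all $s\in B$,
\[
\sum_im_iw_i\,L(d_i(r),d_i(s))\ge0 .
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Put $q(t)=2t^2/H(t^2)$. This function is nondecreasing, because $H$ is positive and concave. Condition \eqref{gauge} reads $(1-t)q(t)+tq(1-t)\le1$. In particular $q\le1$ on $[0,1/2]$.

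Let $R(e)=\max(e,1-e)$. We construct a continuous function $\mu$ such that
\begin{equation}\label{mu}
1+\mu(y)(e-y)\ge q\bigl(|e-y|/R(e)\bigr)\qquad(e,y\in[0,1]).
\end{equation}
Set $\mu(y)=\nu(y)-\nu(1-y)$, where
\[
\nu(y)=\max_{0\le e\le1}\frac{\bigl[q\bigl((e-y)_+/R(e)\bigr)-1\bigr]_+}{\max(e-y,\,1/4)} .
\]
The function $\nu$ is continuous. The numerator vanishes if $e-y\le1/4$ or if $y\ge1/2$, since the argument of $q$ is then at most $1/2$. By the symmetry $(e,y)\mapsto(1-e,1-y)$ it suffices to check \eqref{mu} for $y\le1/2$, where $\mu(y)=\nu(y)$. For $e\ge y$ it follows from the definition of $\nu$.

Now let $e=y-a$ with $a>0$. Then $a/R(e)\le1/2$, so $1-q(a/R(e))\ge0$. For any $e'=y+b\le1$ with $b>0$, both $R(e)$ and $R(e')$ are at least $a+b$. Hence
\[
b\,q\Bigl(\frac a{R(e)}\Bigr)+a\,q\Bigl(\frac b{R(e')}\Bigr)\le b\,q\Bigl(\frac a{a+b}\Bigr)+a\,q\Bigl(\frac b{a+b}\Bigr)\le a+b .
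\]
These two facts give $\nu(y)\le(1-q(a/R(e)))/a$, which is \eqref{mu}.

For $I_j=[l,l']$ put $\mu_j(y)=\mu\bigl(\frac{y-l}{l'-l}\bigr)/(l'-l)$, and let $R_{ij}=\max_{y\in I_j}|E_{ij}-y|$. By \eqref{mu},
\[
2x_{ij}^2\le R_{ij}^2H\bigl(x_{ij}^2/R_{ij}^2\bigr)\,\bigl(1+\mu_j(r_j)x_{ij}\bigr).
\]
By \eqref{scale}, the numbers $R_{ij}^2/m_i$ of a given rater have sum at most one. Jensen's inequality, with the remaining mass placed at $0$, gives
\[
\frac1{m_i}\sumj R_{ij}^2H\bigl(x_{ij}^2/R_{ij}^2\bigr)\le H(d_i(r)).
\]
The Cauchy--Schwarz inequality now proves (i).

(ii) Choose $U_j$ with $U_j'=\exp\int\mu_j$, and define $u$ by
\[
U_j(u_j(t))=(1-t)U_j(r_j)+tU_j(s_j).
\]
The ratio of two values of $U_j'$ is at most $K=\exp\int_0^1|\mu|$, which gives the bound on $u_j'(0)$. Moreover $u_j''=-\mu_j(u_j)(u_j')^2$. With $x_{ij}=E_{ij}-u_j(t)$ we obtain
\[
\delta_i'=-\frac2{m_i}\sumj x_{ij}u_j',\qquad
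\delta_i''=\frac2{m_i}\sumj\bigl(1+\mu_j(u_j)x_{ij}\bigr)(u_j')^2 .
\]
So \eqref{curv} follows from (i).

(iii) By \eqref{curv}, the function $t\mapsto L(\delta_i(0),\delta_i(t))$ is convex. At $t=0$ it has value $0$ and derivative $\delta_i'(0)$. Thus $L(d_i(r),d_i(s))\ge\delta_i'(0)$, and $\sum_im_iw_i\delta_i'(0)=0$ by \eqref{mean}.
\end{proof}

Suppose that $\kappa H\le\lambda$ and that $r$ is a fixed point. By (i),
\[
h^TSh\le\lambda\sum_jh_j^2\sumi g_i(d_i(r))\bigl(1+\mu_j(r_j)x_{ij}\bigr)=\lambda\,h^TDh .
\]
Therefore $\varrho\le\Lambda$, which is one half of (a).

\subsubsection*{Step 2: a finite certificate}

Fix $0<\lambda<\Lambda$. In this step and the next we build a fixed point with $\varrho>\lambda$.

For $N\ge2$ let $\cG=\{1/N,\dots,(N-1)/N\}$. For a probability vector $p$ on $\cG$ put $d(p)=\sum_ap_aa^2$. Let $Z_N$ be the nonempty convex set of positive vectors $z$ with
\[
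2a(1-a)\Bigl(\frac a{z_a}+\frac{1-a}{z_{1-a}}\Bigr)\le1\qquad(a\in\cG).
\]
We claim that, for some $N$,
\begin{equation}\label{grid}
\inf_{z\in Z_N}\max_p\ \kappa(d(p))\langle p,z\rangle>\lambda .
\end{equation}

Otherwise, fix $\lambda'\in(\lambda,\Lambda)$ and choose, for each $N$, a vector $z^N\in Z_N$ for which the maximum is at most $\lambda'$. The function
\[
H_N(x)=\max\{\langle p,z^N\rangle:d(p)=x\}
\]
is positive and concave on $[N^{-2},(1-1/N)^2]$. It satisfies $\kappa H_N\le\lambda'$ and $H_N(a^2)\ge z_a^N\ge2a^2(1-a)$. Since $\Lambda>0$, the function $\kappa$ is positive at some point of $(0,1)$. For large $N$ the $H_N$ are bounded at that point, and hence uniformly bounded, being positive and concave.

A subsequence therefore converges locally uniformly on $(0,1)$ to a bounded concave function $H$. This limit is positive, satisfies \eqref{gauge} for $0<t<1$, and satisfies $\kappa H\le\lambda'$. It extends continuously to $[0,1]$. For small $\eta>0$, the function $H+\eta$ is then a gauge with $\max\kappa(H+\eta)<\Lambda$. This contradiction proves \eqref{grid}.

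Fix such an $N$. The minimax theorem \cite{Sion} allows us to exchange infimum and maximum for a bilinear function on a product of two finite-dimensional convex sets, one of them compact. We apply it to $Z_N$ and the convex hull of the compact set of vectors $\kappa(d(p))p$. We obtain finitely many probability vectors $p^l$, and numbers $\pi_l>0$ of sum one, such that
\[
\omega=\sum_l\pi_l\,\kappa(d(p^l))\,p^l\qquad\text{satisfies}\qquad\inf_{z\in Z_N}\langle\omega,z\rangle>\lambda .
\]
Put
\[
\sigma_a=\sqrt{a\omega_a},\qquad P(\omega)=\sum_aa(1-a)(\sigma_a+\sigma_{1-a})^2 .
\]
If all entries of $\omega$ are positive, the vector
\begin{equation}\label{z}
z_a=2a^2(1-a)(\sigma_a+\sigma_{1-a})/\sigma_a
\end{equation}
belongs to $Z_N$, and $\langle\omega,z\rangle=P(\omega)$. In general we apply this to $\omega+\eta\mathbf 1$ and let $\eta\downarrow0$. In both cases $P(\omega)\ge\inf_{Z_N}\langle\omega,\cdot\rangle>\lambda$.

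By continuity, we may perturb the $p^l$ so that their entries are positive and rational, while keeping $P:=P(\omega)>\lambda$. All entries of $\omega$ are then positive. Define $z$ by \eqref{z} and put $\xi_a=z_a/a$. Direct substitution, pairing $a$ with $1-a$ in the sums, gives
\begin{equation}\label{ident}
a\,\omega_a\xi_a^2=(1-a)\,\omega_{1-a}\xi_{1-a}^2,\qquad
\langle\omega,z\rangle=P,\qquad\sum_a\omega_a\xi_a^2=2P .
\end{equation}

\subsubsection*{Step 3: the extremal rating matrices}

Let $M$ be a common denominator of the $p^l_a$. Write $g^l=g(d(p^l))$ and $\kappa^l=\kappa(d(p^l))$. For $v\in\mathbb Z^{\cG}$ put $\tau(v)=\prod_a\xi_a^{v_a}$, and let $\mathbf e_a$ denote the unit vectors. The construction has two large integer parameters $J$ and $X$. Constants in $O(\cdot)$ depend on neither of them, and constants in $O_J(\cdot)$ may depend on $J$.

For each $a\in\cG$ and $w\in\{1,\dots,J+1\}^{\cG}$, create a class $(a,w)$ of $M$ items. For these items set
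\[
I_j=[0,1],\qquad b_j=0,\qquad r_j=a,\qquad h_j=\tau(w).
\]
For each $l$, each $v\in\{1,\dots,J\}^{\cG}$ and each $e\in\{0,1\}$, create
\[
\left\lfloor\frac{X\pi_l\kappa^l}{Mg^l\tau(v)^2}\right\rfloor
\]
teams of $M$ raters. For every $a\in\cG$, each member of such a team gives the rating $e$ to $Mp_a^l$ items of the class $(|e-a|,v+\mathbf e_a)$. We choose these items by cyclic shifts, so that each item of the class receives $Mp_a^l$ ratings from the team. Each member has $m_i=M$ and $d_i(r)=d(p^l)$.

Consider an item of class $(a,w)$ with $w\in\{2,\dots,J\}^{\cG}$. Up to $O_J(1)$, its ratings $0$ and $1$ carry the total trusts
\[
X\omega_a\xi_a^2/\tau(w)^2\qquad\text{and}\qquad X\omega_{1-a}\xi_{1-a}^2/\tau(w)^2 .
\]
By \eqref{ident}, its imbalance $y_j=\sumi T_{ij}(r)(E_{ij}-r_j)$ is $O_J(1)$. There are $O(J^{N-2})$ other items. For them, either of the two totals may be missing, so $|y_j|h_j^2=O(X)+O_J(1)$.

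We now cancel the imbalances exactly. A new rater who evaluates only item $j$, with rating $r_j+x$ and $|x|\le1/N$, adds $xg(x^2)$ to $y_j$. This quantity takes every value in $[-g(1)/N,g(1)/N]$. So $\lfloor N|y_j|/g(1)\rfloor+1$ such raters can cancel $y_j$, and we add them for every $j$. Then $r$ is a fixed point in the interior of $B$. The new raters add a nonnegative amount to $h^TSh$, and they add $O(XJ^{N-2})+O_J(1)$ to $h^TDh$.

A member of a team of type $(l,v,e)$ contributes
\[
2\kappa^lg^lM\tau(v)^2\langle p^l,z\rangle^2\ \text{ to }h^TSh,\qquad
g^lM\tau(v)^2\sum_ap_a^l\xi_a^2\ \text{ to }h^TDh .
\]
We sum these contributions, using \eqref{ident} and $\sum_l\pi_l(\kappa^l\langle p^l,z\rangle)^2\ge\langle\omega,z\rangle^2=P^2$. This gives
\begin{align*}
h^TSh&\ge4MXJ^{N-1}P^2-O_J(1),\\
h^TDh&\le4MXJ^{N-1}P+O(XJ^{N-2})+O_J(1).
\end{align*}
Take first $J$ and then $X$ large. Since $P>\lambda$, formula \eqref{rayleigh} gives $\varrho>\lambda$. This completes the proof of (a).

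If $\Lambda>1$, take $\lambda=1$. Then $\nabla^2F=2(D-S)$ has a negative direction at the interior fixed point $r$, so $r$ is not a minimizer. This is the last assertion of (b).

If \eqref{linear} holds, differentiation at these interior fixed points gives $\varrho^k\le C\theta^k$ for all $k$. Hence $\Lambda\le\theta$, which proves the necessity statements in (c).

\subsubsection*{Step 4: the case $\Lambda<1$}

Choose a gauge with $\kappa H\le\lambda<1$, and put $\varepsilon=(1-\lambda)g(1)/g(0)$. Along the path of Lemma~\ref{lem} from $r$ to $s$, let
\[
f(t)=F(u(t)),\qquad Q(t)=\sum_im_ig_i(d_i(r))\delta_i(t).
\]
Then $f'(0)=Q'(0)$, and $Q(t)$ equals $\|u(t)-\Phi(r)\|_r^2$ up to a constant. By \eqref{curv}, we have $\delta_i''\ge0$ and
\[
f''=\sum_im_ig_i(\delta_i)\bigl(\delta_i''-\kappa_i(\delta_i)(\delta_i')^2\bigr)\ge\varepsilon Q''.
\]
Hence $f(1)-f(0)\ge(1-\varepsilon)Q'(0)+\varepsilon(Q(1)-Q(0))$. With the bound on $u'(0)$, this yields
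\begin{equation}\label{growth}
F(s)-F(r)\ge\varepsilon\|s-r\|_r^2-2K\|\Phi(r)-r\|_r\|s-r\|_r .
\end{equation}
For a fixed point $r^*$, the inequalities \eqref{growth} and \eqref{major} give
\begin{equation}\label{sandwich}
\varepsilon\|s-r^*\|_{r^*}^2\le F(s)-F(r^*)\le\|s-r^*\|_{r^*}^2 .
\end{equation}
So $r^*$ is the only minimizer, and hence the only fixed point.

Taking $s=r^*$ in \eqref{growth} gives $F(r)-F(r^*)\le K^2\varepsilon^{-1}\|\Phi(r)-r\|_r^2$, an inequality of Polyak--{\L}ojasiewicz type. By \eqref{descent}, each iteration multiplies $F-F(r^*)$ by at most $1-\varepsilon/K^2$. With \eqref{sandwich} we obtain \eqref{linear} for $C=\varepsilon^{-1/2}$ and $\theta=(1-\varepsilon/K^2)^{1/2}$. This proves (c), and also (b) for $\Lambda<1$.

\subsubsection*{Step 5: the case $\Lambda=1$}

For $\lambda>1$ choose a gauge with $\kappa H\le\lambda$, and let $G_{i,\lambda}(x)=\int_0^xg_i^{1/\lambda}$. Along the corresponding path from $r$ to $s$, every function $G_{i,\lambda}(\delta_i(t))$ is convex, by \eqref{curv}. If $r$ is a fixed point, it follows from \eqref{mean} that
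\begin{multline*}
\sum_im_ig_i(d_i(r))^{1-1/\lambda}\bigl[G_{i,\lambda}(d_i(s))-G_{i,\lambda}(d_i(r))\bigr]\\
\ge\sum_im_ig_i(d_i(r))\delta_i'(0)=0 .
\end{multline*}
Letting $\lambda\downarrow1$ gives $F(s)\ge F(r)$. So every fixed point is a minimizer.

Let $r$ and $s$ be fixed points. Put $Y(r)=(G_i(d_i(r)))_i$ and $y_t=(1-t)Y(r)+tY(s)$. For a given $t\in[0,1]$, take a limit point $\bar u\in B$ of the points $u(t)$ as $\lambda\downarrow1$. Convexity gives $Y(\bar u)\le y_t$ in every coordinate. Since $F=\sum_im_iY_i$ and $r,s$ are minimizers, we get $Y(\bar u)=y_t$. Thus $\bar u$ is a minimizer, and so a fixed point.

Now let $g$ be analytic and positive on an open interval $I\supset[0,1]$. On the open box $\Omega=\prod_iG_i(I)$, define $\Theta(y)$ as the value of $Y$ at the mean for the weights $g_i(G_i^{-1}(y_i))$. The map $\Theta$ is analytic, and its values lie in the compact box $\Omega_0=\prod_iG_i([0,1])\subset\Omega$. We have just shown that $\Theta(y_t)=y_t$ for $0\le t\le1$. By analyticity, this holds for all real $t$ with $y_t\in\Omega$.

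If $Y(r)\ne Y(s)$, the line $(y_t)$ meets $\Omega\setminus\Omega_0$, which is impossible. So $r$ and $s$ give the same weights, and $r=\Phi(r)=\Phi(s)=s$. This completes the proof of (b).

\subsubsection*{Step 6: the explicit global rate}

Let $H$ be a nonincreasing gauge with $\kappa H\le\lambda<1$. We build a divergence from the solution that contracts at each step, in the spirit of the analysis of alternating minimization in \cite{CT}.

Fix a rater $i$, write $d^*=d_i(r^*)$, and define on $[0,1]$
\[
\alpha(x)=\int_{d^*}^x\frac1H,\qquad\gamma=e^{-\alpha},\qquad
\zeta_i(x)=\int_{d^*}^x\gamma,\qquad\ell_i(x)=\int_{d^*}^x\frac{\zeta_i}H .
\]
Then $L(d^*,x)=\zeta_i(x)$ and $L(x,d^*)=-\zeta_i(x)/\gamma(x)$. Since $1-\gamma(x)=\int_{d^*}^x\gamma/H$, the mean value theorem gives
\begin{equation}\label{mvt}
\zeta_i(x)=\bar H(x)\,(1-\gamma(x)),
\end{equation}
where $\bar H(x)$ is a value of $H$ between $d^*$ and $x$. As $H$ is nonincreasing, $\zeta_i\ge H(1-\gamma)$ on both sides of $d^*$.

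The function $\ell_i$ is convex in the variable $\alpha$, because $d\ell_i/d\alpha=\zeta_i$ increases. Its minimum is $0$, at $\alpha=0$. It is also convex in the variable $\gamma$. Indeed $d\ell_i/d\gamma=-\zeta_i/\gamma$, the function $\gamma$ decreases in $x$, and
\[
(\zeta_i/\gamma)'=1+\frac{\zeta_i}{H\gamma}\ge\frac1\gamma>0 .
\]

Let $s=\Phi(r)$, $x=d_i(r)$ and $x'=d_i(s)$. The number $\log(g_i(d^*)/g_i(x))=\int_{d^*}^x\kappa_i$ lies between $0$ and $\lambda\alpha(x)$. So it equals $\alpha(\hat x)$ for some $\hat x$ between $d^*$ and $x$, and $\gamma(\hat x)=g_i(x)/g_i(d^*)$. Convexity in $\alpha$, and then in $\gamma$, gives
\begin{equation}\label{onerater}
\begin{split}
\lambda\ell_i(x)\ge\ell_i(\hat x)
&\ge\ell_i(x')-\frac{\zeta_i(x')}{\gamma(x')}\bigl(\gamma(\hat x)-\gamma(x')\bigr)\\
&=\ell_i(x')+\zeta_i(x')+\frac{g_i(x)}{g_i(d^*)}L(x',d^*).
\end{split}
\end{equation}
With $w_i^*=g_i(d_i(r^*))$, put
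\[
\mathcal L(r)=\sum_im_iw_i^*\ell_i(d_i(r)),\qquad
\mathcal Z(r)=\sum_im_iw_i^*\zeta_i(d_i(r)).
\]
Lemma~\ref{lem}(iii), applied to the mean $r^*$, shows that $\mathcal Z\ge0$. Multiply \eqref{onerater} by $m_iw_i^*$ and sum over $i$. The last terms have a nonnegative sum, again by Lemma~\ref{lem}(iii), because $s$ is the mean for the weights $g_i(d_i(r))$. Therefore
\begin{equation}\label{lyap}
(\mathcal L+\mathcal Z)(\Phi(r))\le\lambda\mathcal L(r)\le\lambda(\mathcal L+\mathcal Z)(r).
\end{equation}

Finally, the identity in \eqref{major} gives
\[
\|r-r^*\|_{r^*}^2=\mathcal Z(r)+\sum_im_iw_i^*\bigl[d_i(r)-d_i(r^*)-\zeta_i(d_i(r))\bigr].
\]
The bracket equals $\int_{d^*}^x(1-\gamma)\ge0$, while $\ell_i(x)=\int_{d^*}^x(\bar H/H)(1-\gamma)$ by \eqref{mvt}. With $C=H(0)/H(1)$ we have $C^{-1}\le\bar H/H\le C$, and so
\[
C^{-1}\|r-r^*\|_{r^*}^2\le(\mathcal L+\mathcal Z)(r)\le C\|r-r^*\|_{r^*}^2 .
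\]
Together with \eqref{lyap}, this proves the bound in (d).

If $g$ is log-concave, then $\kappa$ is nondecreasing. Given a gauge with $\kappa H\le\lambda$, put $\tilde H(x)=\max_{y\ge x}H(y)$. This function is continuous, concave, nonincreasing and at least $H$, so it is a gauge. It satisfies $\kappa\tilde H\le\lambda$, because $\kappa(x)H(y)\le\kappa(y)H(y)$ for $y\ge x$. The proof of Theorem~\ref{main} is complete.\qed

\section{Examples}\label{sec_ex}

Put
\[
V(t)=2t(1-t)\bigl(t\,\kappa(t^2)+(1-t)\,\kappa((1-t)^2)\bigr).
\]
By \eqref{gauge}, we always have $\max V\le\Lambda$. If $\kappa>0$ and $1/\kappa$ is concave, then $(\max V)/\kappa$ is a gauge. In that case
\begin{equation}\label{V}
\Lambda(g)=\max_{0\le t\le1}V(t).
\end{equation}
Below we write $p=t(1-t)\in[0,1/4]$.

\subsection{The affine rule}\label{sec_affine}

\begin{cor}
Assume \eqref{scale}, and let $T_{ij}=c_j-d_i$ with $c_j\ge c>1$. There is a unique fixed point $r^*$, and for every $r[0]\in B$,
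\[
\|r[k]-r^*\|_{r^*}\le\frac c{c-1}\,\Lambda_c^{k/2}\,\|r[0]-r^*\|_{r^*},
\]
where $\Lambda_c<1$ is given by \eqref{affine}. The worst-case local rate is exactly $\Lambda_c$.
\end{cor}

\begin{proof}
Here $1/\kappa(d)=c-d$ and $V=2p(c-p)/((c+p)^2-c)$. The derivative in $p$ has the sign of $c(c-1)-2(c-1)p-3p^2$. Its positive root
\[
p_0=\tfrac13\Bigl(\sqrt{(c-1)(4c-1)}-(c-1)\Bigr)
\]
is at most $1/4$ exactly when $c\le5/4$. In that case $\max V=(c-2p_0)/(c+p_0)$. Otherwise the maximum is at $p=1/4$. Simplifying gives \eqref{affine}. We conclude by Theorem~\ref{main} with the gauge $H(d)=\Lambda_c(c-d)$.
\end{proof}

As $c\downarrow1$ we have $1-\Lambda_c\sim\sqrt{3(c-1)}$. If $k$ iterations always multiply the error by at most $\eta$, then $\Lambda_c^k\le\eta$, by the differentiation argument of Step~3. So for $0<\eta\le c-1\le1/4$, the worst-case number of iterations is
\[
(c-1)^{-1/2}\log(1/\eta),
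\]
up to absolute constant factors.

The rate $\Lambda_c$ is also approached from the initialization of \cite{KV07}. Take one item with $n_0$ ratings $0$ and $n_1\ne n_0$ ratings $1$, where $n_0,n_1\ge1$. Its fixed point $t$ satisfies
\[
\frac{t\,g(t^2)}{(1-t)\,g((1-t)^2)}=\frac{n_1}{n_0},\qquad\Phi'(t)=V(t).
\]
The first fraction has logarithmic derivative $(1-V)/p>0$, so these points $t$ are dense in $(0,1)$. The plain average is not a fixed point, and $\Phi$ is strictly increasing. Hence the ratio of successive errors tends to $V(t)$.

In the same example, $\Phi'(0)=2\Phi(0)(1-\Phi(0))/(c-1)$. For $c<3/2$ and suitable $n_0,n_1$, this exceeds one, so $\Phi$ is not a contraction on $B$ in any norm.

The condition $c>1$ cannot be replaced by nonnegativity of the trust during the run. Take one item with the two ratings $0$ and $1$, and let $3/4<c\le1$. The run from the average stays at $1/2$, with positive trust. Yet $1/2\pm x$, with $x=\sqrt{c-3/4}$, are two further fixed points, and their trusts $1/2+x$ and $1/2-x$ are nonnegative.

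\subsection{Exponential and inverse rules}

\begin{cor}
For $c,\beta>0$,
\[
\Lambda(e^{-cd})=\frac c2,\qquad\Lambda\bigl((c+d)^{-\beta}\bigr)=\frac{2\beta}{4c+1}.
\]
Every system has a unique, globally attracting fixed point if and only if $c\le2$ in the first case, and $4c\ge2\beta-1$ in the second. For the exponential rule with $c<2$, the bound \eqref{linear} holds with $C=1$ and $\theta=\sqrt{c/2}$.
\end{cor}

\begin{proof}
In both cases $g$ is analytic and $1/\kappa$ is affine. For the first rule $V=2cp$. For the second, $V=2\beta p(c+p)/((c-p)^2+c)$, and its derivative in $p$ has the sign of $c(c+1)+2(c+1)p-3p^2>0$. Both maxima are thus at $p=1/4$. Apply \eqref{V} and Theorem~\ref{main}, with $H=1/2$ in part (d).
\end{proof}

\subsection{One item is not the worst case}

Formula \eqref{V} fails for general $g$. Take a small $\eta>0$ and a continuous function $\kappa$ with $0\le\kappa\le\kappa(9/16)=10/3$, such that $\kappa(t^2)=0$ for $t\in[0,1]$ with $|t-3/4|\ge\eta$. Let $g(d)=\exp(-\int_0^d\kappa)$.

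Consider a fixed point $r$ of a system with one item. The residuals $x_i=E_{i1}-r$ lie in an interval of length one, and their trust-weighted mean is zero. Those with $|x_i|\ge3/4-\eta$ therefore have a common sign, and they carry at most a fraction $1/4+\eta$ of the trust. By \eqref{rayleigh},
\[
\varrho\le\tfrac{20}3\bigl(\tfrac34+\eta\bigr)^2\bigl(\tfrac14+\eta\bigr),
\]
and the right side tends to $15/16$ as $\eta\to0$. For small $\eta$, the function $\Phi(r)-r$ thus has a negative derivative at each of its zeros. So every system with one item has a unique fixed point.

On the other hand, every gauge satisfies $H(9/16)\ge\frac7{15}H(1/16)$, by concavity. Then \eqref{gauge} at $t=3/4$ gives $H(9/16)\ge13/40$, and so $\Lambda\ge13/12$. By Theorem~\ref{main}(b), the same rule has several fixed points on some matrix with several items.

\section{Conclusion and Future Work}\label{sec_conc}

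For positive, nonincreasing $C^1$ rules and data normalized by \eqref{scale}, the number $\Lambda(g)$ is the worst-case local rate, and the value $1$ is the threshold for uniqueness. Below the threshold, the number of iterations needed for a given relative accuracy is bounded independently of the numbers of raters and items and of the sparsity pattern.

Some questions are not settled here. For log-concave rules with $\Lambda<1$, the infimum of the valid rates $\theta$ in \eqref{linear} lies between $\Lambda$ and $\sqrt\Lambda$, and we have not determined it. At $\Lambda=1$ we prove uniqueness only for analytic rules. Our offsets cover item-dependent parameters in the affine rule, but not in the rules $e^{-c_jd_i}$ and $(c_j+d_i)^{-1}$. Finally, it would be useful to extend the bounds to ratings that change during the iteration, as in the dynamical variant of \cite{KV07}.

\end{document}
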